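# Split Equilibrium and Fixed Point Problems for Asymptotically Nonexpansive Mappings without a Rate Condition: a Geometric Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a nonempty closed convex subset of a separable real Hilbert space $H$, for example the solution set of a split equilibrium problem. We determine when one deterministic method, using finitely many values of $T$ per step, converges to a fixed point of $T$ in $\Omega$ for every asymptotically nonexpansive $T:H\to H$ that has one. Nothing is assumed about how fast the Lipschitz constants of $T^n$ approach $1$. Strong convergence is attainable if and only if, outside a $\sigma$-compact set, every boundary point of $\Omega$ is an extreme point with the Kadec–Klee property. We also characterize the sets for which weak convergence is attainable. In infinite dimensions, a ball allows strong convergence, while a half-space does not even allow weak convergence. The results concern the existence of methods, not their efficiency.

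*2020 Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 46B20, 65J15.

*Keywords.* split equilibrium problems; asymptotically nonexpansive mappings; extreme points; Kadec–Klee property; Hilbert spaces.

## 1. Introduction

In what follows $H$ is a separable real Hilbert space, $B$ is its closed unit ball, and $Fix(T)$ is the fixed point set of a mapping $T$. Following Goebel and Kirk [1], a self-mapping $T$ of a closed convex set $C\subset H$ is *asymptotically nonexpansive* if there are numbers $k_n\ge1$ with $k_n\to1$ and

$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\in\mathbb N .$$

Let $A$ be a bounded linear operator from $H$ into a Hilbert space $H_2$, let $Q\subset H_2$ be closed and convex, and let $F$ and $G$ be real bifunctions on $C$ and $Q$. The *split equilibrium problem* (see [2]) asks for a point of

$$\Omega=\{x\in C:\ F(x,y)\ge0\ \ \forall y\in C,\quad Ax\in Q,\quad G(Ax,v)\ge0\ \ \forall v\in Q\}.$$

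Under the usual assumptions on $F$ and $G$, this set is closed and convex [3]. Every set $C_0\cap A^{-1}(Q_0)$ with $C_0,Q_0$ nonempty, closed and convex arises in this way with $C=H$ and $Q=H_2$: take $F(x,y)=\operatorname{dist}(y,C_0)-\operatorname{dist}(x,C_0)$, and define $G$ likewise.

Wang and Chen [4] looked for a point of $\Omega$ fixed by finitely many asymptotically nonexpansive mappings. They used the viscosity iteration

$$x_{n+1}=\alpha_nf(x_n)+\frac{1-\alpha_n}{l}\sum_{i=1}^lT_i^nu_n, \tag{1.1}$$

where $f$ is a contraction and $u_n$ is obtained from $x_n$ through the resolvents of $F$ and $G$. Among the hypotheses of their convergence theorem are the regularity condition

$$\lim_{n\to\infty}\sup_{x\in K}\|T_i^{n+1}x-T_i^nx\|=0\quad\text{for bounded }K\subset C \tag{$\Gamma$}$$

and the rate condition

$$(k_n-1)/\alpha_n\to0. \tag{1.2}$$

To choose $\alpha_n$ according to (1.2), one must know in advance how fast $k_n$ tends to $1$. Information of this kind is also used by Schu [5], by Shioji and Takahashi [6], and in the hybrid method of Kim and Xu [7]. The method of Dehghan [8] does without it, but projects onto convex hulls of whole sets of approximate fixed points, so each step needs infinitely many values of $T$.

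We ask for which $\Omega$ the rate information can be dispensed with, allowing any change of the algorithm. For nonempty closed convex $\Omega\subset H$ put $Sol(T)=Fix(T)\cap\Omega$. Let $\mathcal T(\Omega)$ be the class of asymptotically nonexpansive $T:H\to H$ with $Sol(T)\ne\emptyset$.

**Definition 1.1.** A *method* is a deterministic rule which, at step $n$, chooses a point $q_n\in H$, receives the exact value $Tq_n$, and outputs a point $x_n\in H$. Both $q_n$ and $x_n$ are arbitrary functions of the values received so far.

The rule may use complete knowledge of $\Omega$, $F$, $G$ and $A$, and need not be continuous or computable. Every deterministic scheme with finitely many evaluations of $T$ per iteration is a method, after repeating outputs if necessary. This includes schemes with adaptive parameters.

The answer depends on the boundary $\partial\Omega$ of $\Omega$ in $H$. For $z\in\Omega$ let

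$$\omega(z)=\sup\Big\{\limsup_{n\to\infty}\|y_n-z\|:\ y_n\in\Omega,\ y_n\rightharpoonup z\Big\}\in[0,\infty].$$

The equality $\omega(z)=0$ is the Kadec–Klee property at $z$. For bounded $\Omega$, the extreme points with this property are the denting points [9]. Define

$$\begin{aligned}\Sigma_s&=\{z\in\partial\Omega:\ z\text{ is not extreme in }\Omega,\text{ or }\omega(z)>0\},\\ \Sigma_w&=\{z\in\partial\Omega:\ z\text{ is not extreme in }\Omega,\text{ or }\omega(z)=\infty\}.\end{aligned}$$

Call a set *small* if countably many norm compact sets cover it. We prove that some method converges strongly to a solution for all $T\in\mathcal T(\Omega)$ if and only if $\Sigma_s$ is small. For weak convergence the criterion is that $\Sigma_w$ be small. The counterexamples satisfy $(\Gamma)$, so that condition cannot compensate for the missing rate. The case of finite families follows as a corollary.

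The closest earlier phenomenon known to us is Bakushinskii's theorem [10] that an ill-posed linear problem cannot be regularized without the noise level. Neumann [11] studied the computational content of fixed point theorems for nonexpansive mappings, where no rate is needed. We use three general ideas from elsewhere: identification in the limit by refutable hypotheses [12], the resisting oracle [13], and the kernel of a set that is not small (compare [14]).

## 2. Preliminaries

We write $P_K$ for the metric projection onto a closed convex set $K$, $[x,y]$ for a segment, and $\operatorname{Lip}$ for the Lipschitz constant. The first lemma is standard (see [1, 15]); we recall its proof.

**Lemma 2.1** *Let $T:H\to H$ be asymptotically nonexpansive.*

(1) *$Fix(T)$ is closed and convex.*

(2) *If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

(3) *If $\|T^nx-x\|\le\delta$ for all $n$, then $T$ has a fixed point in $x+\delta B$.*

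*Proof.* Since $T$ is continuous, $Fix(T)$ is closed, and $T^my\to y$ implies $Ty=y$. If $y$ is the midpoint of fixed points $p,p'$, the parallelogram law gives $\|T^my-y\|^2\le(k_m^2-1)\|p-p'\|^2/4$. This proves (1).

For bounded $\{y_n\}$, the strongly convex function $\phi(v)=\limsup_n\|y_n-v\|^2$ has a minimizer $y$, and $\phi(v)\ge\phi(y)+\|v-y\|^2$. In (2) this minimizer is the weak limit. In (3) take $y_n=T^nx$. In both cases $\phi(T^my)\le k_m^2\phi(y)$, so $T^my\to y$. In (3) we also have $\|x-y\|^2\le\phi(x)\le\delta^2$. □

**Lemma 2.2** *Let $K$ be nonempty, closed and convex, and let $b,b'\ge0$. Then*

$$\|P_{K+bB}x-P_{K+b'B}x'\|^2\le\|x-x'\|^2+(b-b')^2,\qquad x,x'\in H .$$

*Proof.* Denote the two projections by $p,p'$, and put $a=x-p$, $a'=x'-p'$. With $h=\sup_K\langle a,\cdot\rangle$ we have $\langle a,p\rangle=h+b\|a\|$ and $\langle a,p'\rangle\le h+b'\|a\|$. Thus $\langle a,p-p'\rangle\ge(b-b')\|a\|$. Adding the symmetric inequality, we get

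$$\|x-x'\|^2-\|p-p'\|^2\ge\|a-a'\|^2+2(b-b')(\|a\|-\|a'\|)\ge-(b-b')^2.\qquad\square$$

The next lemma produces an asymptotically nonexpansive mapping by performing a sequence of retractions at rapidly decreasing speeds.

Let $D,K_1,K_2,\dots$ be nonempty closed convex sets, let $S_i:H\to H$ be continuous, and let $\lambda_i>0$ and $\kappa\in(0,1]$. Put

$$X_0=D,\quad X_i=X_{i-1}\cap Fix(S_i),\quad \Pi_0=I,\quad \Pi_i=S_i\cdots S_1.$$

Assume the following for all $i\ge1$.

(R1) $S_ix\in[x,P_{K_i}x]$ and $S_i$ is constant on $[x,S_ix]$ for every $x$. Moreover $\operatorname{dist}(\cdot,K_i)$ is bounded on $D$.

(R2) $[x,S_ix]\subset X_{i-1}$ for every $x\in X_{i-1}$.

(R3) $\operatorname{Lip}\Pi_i\le1+\kappa$, and $\limsup_j\operatorname{Lip}\Pi_j\le1$.

(R4) $4\lambda_i\sum_{j<i}\lambda_j^{-1}\le\kappa/i$.

For $x\in D$, let a point traverse the polygon $x,\Pi_1x,\dots,\Pi_mx$, with speed $\lambda_i$ on the $i$th edge, and then rest. Denote its position at time $t$ by $\varphi_t^mx$. It reaches $\Pi_ix$ at time

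$$\vartheta_i(x)=\sum_{j\le i}\lambda_j^{-1}\|\Pi_jx-\Pi_{j-1}x\|.$$

**Lemma 2.3** *Under* (R1)–(R4), *the limit $T=\lim_m\varphi_1^mP_D$ exists. It is asymptotically nonexpansive with $k_n\le1+2\kappa$, satisfies $(\Gamma)$, and has $Fix(T)=\bigcap_iX_i$. If $\vartheta_m(P_Dq)\ge1$, then $Tq=\varphi_1^mP_Dq$.*

*Proof.* By (R1) and (R2), $\Pi_i(D)\subset X_i$. A point $y$ on the $i$th edge of the polygon of $x$ lies in $X_{i-1}$. So $\Pi_jy=y$ for $j<i$, and $\Pi_jy=\Pi_jx$ for $j\ge i$. Hence $\varphi^m_{s+t}=\varphi_s^m\varphi_t^m$ on $D$.

Let $J_i(y,r)$ be the point of $[y,P_{K_i}y]$ at distance $\min\{r,\operatorname{dist}(y,K_i)\}$ from $y$. It is $1$-Lipschitz in $r$. As a function of $y$ it is the proximity operator of $r\operatorname{dist}(\cdot,K_i)$, so it is nonexpansive [16].

Fix $t$. On the closed subset $\{\vartheta_{i-1}\le t\le\vartheta_i\}$ of $D$, where $i\le m$, we have

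$$\varphi_t^mx=J_i\big(\Pi_{i-1}x,\ \lambda_i(t-\vartheta_{i-1}(x))\big).$$

Since $\operatorname{Lip}\vartheta_{i-1}\le4\sum_{j<i}\lambda_j^{-1}$, the Lipschitz constant on this set is at most $\operatorname{Lip}\Pi_{i-1}+\kappa/i$. On $\{\vartheta_m\le t\}$ we have $\varphi_t^m=\Pi_m$.

These finitely many closed sets cover the convex set $D$. Any segment in $D$ can be divided into finitely many subsegments, each with both endpoints in one of the sets. So the largest of the constants belonging to nonempty sets is a Lipschitz constant on $D$. In particular $\operatorname{Lip}\varphi_t^m\le1+2\kappa$. By (R1), $t_j=\sup_D\vartheta_j$ is finite, and for $t>t_j$ and $m\ge j$ we obtain

$$\operatorname{Lip}\varphi_t^m\le\sup_{i\ge j}\operatorname{Lip}\Pi_i+\frac\kappa j,\qquad\varphi_t^m(D)\subset X_j,\qquad\|\varphi^m_{t+1}x-\varphi^m_tx\|\le\lambda_{j+1}. \tag{2.1}$$

Here we used that $\lambda_i$ decreases to $0$, by (R4).

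For $m'>m$ we have $\|\varphi_t^{m'}x-\varphi_t^mx\|\le\lambda_{m+1}t$. Thus $\varphi_t^m$ converges uniformly to a semigroup $\varphi_t$ that satisfies the same estimates, and $T^n=\varphi_nP_D$. The assertions about $k_n$ and $(\Gamma)$ follow from (2.1), as does $Fix(T)\subset\bigcap_jX_j$. Points of $\bigcap_jX_j$ do not move. Finally, if $\vartheta_m(P_Dq)\ge1$, later edges do not affect the position at time $1$. □

We now turn to the geometry of $\Omega$. We give $H\times H$ its Hilbert norm. A sequence $(a_j,b_j)$ is *escaping*, with *limit* $(\bar a,\bar b)$ and *size* $\tau>0$, if

$$(a_j,b_j)\rightharpoonup(\bar a,\bar b),\qquad\|a_j-\bar a\|\to\tau,\qquad\limsup_j\|(b_j-\bar b)-(a_j-\bar a)\|\le\frac\tau2. \tag{2.2}$$

A nonempty bounded set $\mathcal P\subset H\times H$ is *rich* if $[a,b]\subset\partial\Omega$ for all $(a,b)\in\mathcal P$, and every nonempty relatively open subset of $\mathcal P$ contains an escaping sequence.

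**Lemma 2.4** (1) *If $N\subset\partial\Omega$ is not small, then $\{(a,a):a\in N\}$ contains a rich set.*

(2) *If the set of nonextreme boundary points of $\Omega$ is not small, there are a rich set $\mathcal P$, a unit vector $d_0$ and $c>0$ such that*

$$\langle d_0,b-a'\rangle\ge5c\qquad\text{for all }(a,b),(a',b')\in\mathcal P. \tag{2.3}$$

*Proof.* Suppose $\mathcal N\subset H\times H$ is not small. By the Lindelöf property, the union of its small relatively open subsets is small. Removing this union leaves a nonempty set $\mathcal N'$ with no nonempty small relatively open subset. Each nonempty relatively open subset of $\mathcal N'$ therefore contains a bounded sequence without norm convergent subsequences. After passing to a subsequence,

$$(a_j,b_j)\rightharpoonup(\bar a,\bar b),\quad\|a_j-\bar a\|\to\tau,\quad\|b_j-\bar b\|\to\tau',\quad\tau+\tau'>0. \tag{2.4}$$

For (1), take $\mathcal N=\{(a,a):a\in N\}$ and intersect $\mathcal N'$ with an open ball that meets it.

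For (2), let $\mathcal N$ consist of the pairs $(a,b)$ with $a\neq b$ and $[a,b]\subset\partial\Omega$. Every nonextreme boundary point is the midpoint of such a pair, so $\mathcal N$ is not small.

We may assume that every nonempty relatively open subset of $\mathcal N'$ contains a sequence (2.4) with $\tau\ge\tau'$. Indeed, if one such subset contains none, replace $\mathcal N'$ by that subset and interchange the two coordinates.

The linear homeomorphism $(a,b)\mapsto(a,(3a+b)/4)$ turns these sequences into escaping ones. Let $\mathcal P$ be a sufficiently small relatively open neighbourhood of one pair in the image of $\mathcal N'$. The two points of that pair are distinct, so (2.3) holds for suitable $d_0$ and $c$. □

The limit of an escaping sequence can lie in the interior of $\Omega$. The next lemma finds one whose depth is negligible compared with its size. Put $h(\nu)=\sup_{z\in\Omega}\langle\nu,z\rangle$.

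**Lemma 2.5** *Let $O$ be a nonempty relatively open subset of a rich set, and let $\varepsilon>0$. There are an escaping sequence in $O$, with limit $(\bar a,\bar b)$ and size $\tau$, a pair $(a,b)\in O$, and a unit vector $\nu$ such that*

$$h(\nu)-\langle\nu,z\rangle<\varepsilon\tau\qquad\text{for }z\in\{a,b,\bar a,\bar b\}.$$

*Proof.* Put $\varepsilon'=\varepsilon/5$ and fix an integer $N\ge8/\varepsilon'^2$. We choose nonempty relatively open sets $O=O_0\supset\dots\supset O_N$, escaping sequences in $O_{m-1}$ with limits $\bar\sigma_m$ and sizes $\tau_m$, and pairwise orthogonal vectors $w_m\in H\times H$ with $\|w_m\|\le2$, such that

$$\|\sigma-\bar\sigma_m-\tau_mw_m\|<\varepsilon'\tau_m\qquad(\sigma\in O_m). \tag{2.5}$$

To do so, take an escaping sequence $\sigma_j$ in $O_{m-1}$. The vectors $(\sigma_j-\bar\sigma_m)/\tau_m$ tend weakly to $0$, and eventually have norm less than $2$. For a large $j$, let $w_m$ be the component of this vector orthogonal to $w_1,\dots,w_{m-1}$. Then (2.5) holds at $\sigma_j$, and hence on a relative neighbourhood of $\sigma_j$.

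Take $\sigma=(a,b)\in O_N$. Its midpoint lies in $\partial\Omega$. Separating a nearby exterior point from $\Omega$, we find a unit vector $\nu$ with

$$2h(\nu)-\langle(\nu,\nu),\sigma\rangle\le2\varepsilon'\min_m\tau_m.$$

By Bessel's inequality, $\sum_m\langle(\nu,\nu),w_m\rangle^2\le8$. So $|\langle(\nu,\nu),w_m\rangle|\le\varepsilon'$ for some $m$. For this $m$, (2.5) gives

$$2h(\nu)-\langle(\nu,\nu),\bar\sigma_m\rangle\le(3+\sqrt2)\varepsilon'\tau_m<\varepsilon\tau_m.$$

All four points lie in $\Omega$, where $h(\nu)-\langle\nu,\cdot\rangle\ge0$. The assertion follows. □

## 3. Main Results

**Theorem 3.1** *Let $\Omega$ be a nonempty closed convex subset of a separable real Hilbert space $H$.*

(1) *Suppose $\Sigma_s$ is small, and let $f:H\to H$ be a contraction. There is a method whose outputs, for every $T\in\mathcal T(\Omega)$, converge strongly to the point $z=P_{Sol(T)}f(z)$.*

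(2) *Suppose $\Sigma_s$ is not small, and let $\kappa\in(0,1]$. For every method there is $T\in\mathcal T(\Omega)$, satisfying $(\Gamma)$ and $\sup_nk_n\le1+2\kappa$, for which the outputs do not converge strongly to any point of $Sol(T)$.*

*Both statements remain true when $\Sigma_s$ and "strongly" are replaced by $\Sigma_w$ and "weakly".*

**Remark 3.1.** The idea of (2) is as follows. We first make the fixed point set appear to miss part of $\Omega$ by a tiny margin, and wait until the method reacts. We then relax the conditions defining that set, but only at a distance $\theta$ from everything observed, in a new orthogonal direction. A relaxation by $\eta$ costs a factor of at most $1+\eta/\theta$ in the Lipschitz constants, and only for finitely many powers. Lemma 2.5 makes $\eta/\theta$ as small as we wish, so the procedure can be repeated forever.

*Proof of* (1). Cover $\Sigma_s$, or $\Sigma_w$ in the weak case, by compact sets $Z_1,Z_2,\dots\subset\Omega$. Fix a dense sequence $\{q_n\}$ in $H$ whose terms in $\Omega$ form a dense subset $\Omega_0$ of $\Omega$.

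We first define countably many *tests* $(\mathcal C,u,\varepsilon)$. Here $u\in\Omega_0$ and $\varepsilon>0$ is rational. For some $L\in\mathbb N$, the class $\mathcal C$ consists of all $L$-Lipschitz mappings $V:H\to H$ satisfying one fixed condition of the following three kinds.

(a) $\|V^nu-u\|\le\varepsilon$ for all $n$. This kind is used only when $u+\varepsilon B\subset\Omega$.

(b) $V$ has a fixed point in $Z_m\cap(u+\varepsilon B)$, for a given $m$.

(c) For a given rational $\delta>0$, we have $\|V^nu-u\|\le\delta$ for all $n$, and $\|Vy-y\|\ge(L+2)\delta$ for all $y\in\Omega$ with $\|y-u\|=\varepsilon$.

Each $\mathcal C$ is closed under pointwise limits. This follows from the common Lipschitz bound and, in (b), from compactness.

Fix $T\in\mathcal T(\Omega)$, and call a test *true* if $T\in\mathcal C$. We claim that

$$\operatorname{dist}(u,Sol(T))\le\varepsilon\quad\text{for every true test}. \tag{3.1}$$

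For (a) this is Lemma 2.1(3), and for (b) it is clear. For (c), suppose that $p\in Sol(T)$ and $\|p-u\|>\varepsilon$. Take $y\in[u,p]$ with $\|y-u\|=\varepsilon$. By Lemma 2.1(1) and (3), $\operatorname{dist}(y,Fix(T))\le\delta$. Hence $\|Ty-y\|\le(L+1)\delta$, a contradiction. Since $Sol(T)\neq\emptyset$, (3.1) follows.

Next we show that there are enough true tests. Call $p\in Sol(T)$ *certified* if there are true tests with $\|u-p\|+\varepsilon$ arbitrarily small. Certified points form a closed set. For $L\ge\sup_nk_n$ we have

$$\|T^nu-u\|\le(L+1)\|u-p\|. \tag{3.2}$$

So solutions in the interior of $\Omega$ are certified by (a), and solutions in $\bigcup_mZ_m$ by (b).

If $Sol(T)$ contains a point $p\ne z$, the points strictly between $z$ and $p$ are not extreme in $\Omega$. They are therefore certified, and so is $z$.

Suppose instead that $Sol(T)=\{z\}$, and let $\omega(z)<\varepsilon'<\varepsilon$ with $\varepsilon$ rational. Then

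$$\inf\{\|Ty-y\|:\ y\in\Omega,\ \varepsilon'\le\|y-z\|\le2\varepsilon\}>0.$$

Otherwise Lemma 2.1(2) would give a sequence in this annulus converging weakly to $z$, contrary to $\omega(z)<\varepsilon'$. Choosing $\delta$ small and then $u$ close to $z$, we get from (3.2) true tests of kind (c) with this $\varepsilon$.

Consequently, if $\Sigma_s\subset\bigcup_mZ_m$, then $z$ is always certified. If $\Sigma_w\subset\bigcup_mZ_m$, then either $z$ is certified, or $Sol(T)=\{z\}$ and at least one test is true.

Now we define the method. Enumerate the tests as $(\mathcal C_j,u_j,\varepsilon_j)$, and put

$$O_j=\{y\in H:\ \langle y-f(y),y-u_j\rangle<\varepsilon_j(1+\|y-f(y)\|)\}.$$

These sets are open. They are bounded because $I-f$ is Lipschitz and strongly monotone. The point $z$ satisfies

$$\langle z-f(z),p-z\rangle\ge0\qquad(p\in Sol(T)). \tag{3.3}$$

By (3.1) and (3.3), $z\in O_j$ for every true test $j$.

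At step $n$ the method asks for $Tq_n$. Test $j$ is *alive* if some member of $\mathcal C_j$ agrees with $T$ at $q_1,\dots,q_n$. A point $q_i$ with $i\le n$ has *level* $N$ if

$$q_i\in\Omega,\qquad\|Tq_i-q_i\|\le1/N,\qquad q_i\in O_j\ \text{ for every alive test }j\le N.$$

Let $N_n$ be the largest $N\le n$ for which there is such a point, and output the first point of level $N_n$. If there is none, put $N_n=0$ and output $q_1$.

A true test is always alive. If a test is always alive, then $T$ is a pointwise limit of members of $\mathcal C_j$, so the test is true. Hence, for fixed $N$, the alive tests $j\le N$ are eventually exactly the true ones. Any fixed point of $\Omega_0$ that is close enough to $z$, in the sense of a point chosen once and for all, then has level $N$ for all large $n$. Thus $N_n\to\infty$.

It follows that $x_n\in\Omega$ eventually, $x_n-Tx_n\to0$, and $x_n\in O_j$ eventually for each true $j$. As some test is true, $\{x_n\}$ is bounded. Its weak cluster points lie in $Sol(T)$ by Lemma 2.1(2). If $Sol(T)=\{z\}$, this gives $x_n\rightharpoonup z$.

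If $z$ is certified, the inclusions $x_n\in O_j$ give $\limsup_n\langle x_n-f(x_n),x_n-z\rangle\le0$. By (3.3), $\liminf_n\langle z-f(z),x_n-z\rangle\ge0$. With $\rho<1$ the Lipschitz constant of $f$,

$$(1-\rho)\|x_n-z\|^2\le\langle x_n-f(x_n),x_n-z\rangle-\langle z-f(z),x_n-z\rangle.$$

Hence $x_n\to z$. This proves both versions of (1).

*Proof of* (2). We distinguish three cases. In each we fix a rich set $\mathcal P$ and numbers $c_m>0$.

* **Case I.** The set of nonextreme boundary points is not small. Take $\mathcal P,d_0,c$ from Lemma 2.4(2), and put $c_m=c$.
* **Case II.** For some $c>0$, the set $\{z\in\partial\Omega:\omega(z)>4c\}$ is not small. Apply Lemma 2.4(1) to it, and put $c_m=c$.
* **Case III.** The set $\{z\in\partial\Omega:\omega(z)=\infty\}$ is not small. Apply Lemma 2.4(1) to it, and put $c_m=m$.

If $\Sigma_s$ is not small, Case I or II occurs. If $\Sigma_w$ is not small, Case I or III occurs. So it suffices to defeat strong convergence in Case II, and weak convergence in Cases I and III. In every case $\Omega$ lies in no finite-dimensional subspace. Choose $R_0$ with $\|a\|,\|b\|\le R_0-1$ for all $(a,b)\in\mathcal P$.

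We run the given method and build the data of Lemma 2.3 as we answer its questions. The construction proceeds in rounds $m=1,2,\dots$. In round $m$ we write $c=c_m$ and $R=R_0+4c$.

Along the way we create pairwise orthogonal finite-dimensional subspaces, called *blocks*. A block $M$ created in round $m$ carries the constraint $\|P_Mx\|\le R$. The set $D$ will consist of the points satisfying all block constraints, so $P_D$ acts on each block separately.

The letter $E$ always denotes the sum of the blocks created so far. To *absorb* finitely many vectors is to create one block so that the new $E$ contains them. A set $K$ is an *$E$-cylinder* if $K+E^\perp=K$.

At the start of each round we have a closed convex $E$-cylinder $U$ on which all existing block constraints hold, and a pair $(a_*,b_*)\in\mathcal P$ with $[a_*,b_*]\subset\operatorname{int}U$. Initially $E=\{0\}$ and $U=H$.

A round consists of an opening, one or more questions, and possibly a closing. Each of these uses the next index $i$ and defines $K_i$ and a speed $\lambda_i$, always chosen to satisfy (R4).

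**Opening.** Choose $r\in(0,1/4]$ with $[a_*,b_*]+4rB\subset U$. Apply Lemma 2.5 to the open $r$-neighbourhood of $(a_*,b_*)$ in $\mathcal P$, with

$$\varepsilon=\min\Big\{\frac{rc}{8R^2},\ \frac{\kappa c}{24mR}\Big\}.$$

We obtain $(a_j,b_j)$, $(\bar a,\bar b)$, $\tau$, $(a,b)$ and $\nu$. Put $\delta=\varepsilon\tau$, $\theta=\tau/3$ and $\eta_i=4R\delta/c$. Since $\tau\le2R$,

$$\eta_i\le\min\{r,\ \kappa\theta/(2m)\}. \tag{3.4}$$

We choose a target $y\in\Omega$ and a unit vector $d$. In Case I, let $(y,d)=(\bar b,d_0)$ for odd $m$, and $(y,d)=(\bar a,-d_0)$ for even $m$.

In Cases II and III we have $\omega(a)>4c$. By convexity there are $y_k\in\Omega$ with $y_k\rightharpoonup a$ and $\|y_k-a\|=4c$. Let $v_{m-1}$ be the output that ended the preceding round, with $v_0=0$. Take $y=y_k$ and $d=(y_k-a)/(4c)$, with $k$ so large that

$$h(\nu)-\langle\nu,y\rangle<\delta,\qquad\|P_E(y-a)\|\le r,\qquad\langle d,v_{m-1}-a\rangle\le c. \tag{3.5}$$

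In all cases, every $z\in[\bar a,\bar b]\cup\{y\}$ satisfies

$$\|z\|\le R-1,\qquad z+2rB\subset U,\qquad h(\nu)-\langle\nu,z\rangle<\delta. \tag{3.6}$$

Absorb $\nu,d,\bar a,\bar b$, and intersect $U$ with the new block constraint. This preserves (3.6). Define the closed convex $E$-cylinder

$$K_i=\Big\{x:\ x+rB\subset U,\quad h(\nu)-\langle\nu,x\rangle\le\delta+\frac\delta c\langle d,x-y\rangle\Big\}.$$

Then

$$y\in\operatorname{int}K_i,\qquad K_i+\eta_iB\subset U,\qquad\langle d,x-y\rangle\ge-c\quad(x\in K_i\cap\Omega). \tag{3.7}$$

For $z\in[\bar a,\bar b]$, the point $x=z+\frac12\eta_i\nu$ satisfies $x+rB\subset U$ and $\|x-y\|\le2R$. It also satisfies $h(\nu)-\langle\nu,x\rangle<\delta-2R\delta/c$. So $x\in K_i$, and

$$\operatorname{dist}(z,K_i)\le\eta_i/2\qquad(z\in[\bar a,\bar b]). \tag{3.8}$$

**Questions.** During the round we keep a *witness* $w\in\Omega$, with $\|w\|<R$, that lies in the interior of all sets $K_j$ defined so far in this round. Initially $w=y$.

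When the method asks for $Tq_n$, absorb $q_n$ and $w$, and take the next index $i$. The convex set $\Omega$ is not contained in $E$, so $\Omega\setminus E$ has points arbitrarily close to $w$. Choose such a point $w'$ that is again a witness and satisfies

$$\eta_i:=\operatorname{dist}(w',E)\le2^{-i}\kappa\theta/m. \tag{3.9}$$

Put $g=(w'-P_Ew')/\eta_i$, create the block $\mathbb Rg$, and define

$$K_i=\{x:\langle x,g\rangle\ge\eta_i/2\}.$$

Choose $\lambda_i\le\eta_i/2$. The point $w'$ is the new witness. Since $g$ is orthogonal to $\bar a$ and $\bar b$, (3.8) holds for this index too.

For the opening and question indices of the round, the mapping $S_i$ will be

$$S_ix=P_{K_i+\eta_i\beta(x)B}\,x. \tag{3.10}$$

If the round never closes, we take $\beta\equiv0$. If it closes, we take

$$\beta(x)=\min\{1,\ \max\{0,\langle x,e\rangle/\theta\}\},$$

where $e$ is a unit vector, chosen at the closing, that is orthogonal to all earlier blocks.

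In either event $\beta$ vanishes on the present $E$. The point $P_Dq_n$ lies in $E$ and depends only on the existing blocks. All sets $K_j$ defined so far are $E$-cylinders. Thus the first $i$ edges of the polygon of $P_Dq_n$ stay in $E$ and are already determined.

The first $i-1$ edges lie in $g^\perp$. The $i$th edge therefore has length $\eta_i/2$, and $\vartheta_i(P_Dq_n)\ge1$. We give the answer $\varphi_1^iP_Dq_n$.

The method now outputs $x_n$. If

$$\langle d,x_n-y\rangle>-2c, \tag{3.11}$$

we put $v_m=x_n$ and close the round. Otherwise we treat the next question in the same way.

**Closing.** For large $j$ put $e_j=(a_j-P_Ea_j)/\|a_j-P_Ea_j\|$. Since $\bar a,\bar b\in E$, (2.2) gives

$$P_Ea_j\to\bar a,\quad P_Eb_j\to\bar b,\quad\langle a_j,e_j\rangle\to\tau,\quad\liminf_j\langle b_j,e_j\rangle\ge\tau/2.$$

By (3.8) we can fix $j$ so that, with $e=e_j$, every $z\in[a_j,b_j]$ satisfies $\langle z,e\rangle>\theta$ and $\operatorname{dist}(z,K_i)<\eta_i$ for all opening and question indices $i$ of the round.

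Create the block $\mathbb Re$. For the next index $i$ put $K_i=\{x:\langle x,e\rangle\ge\theta\}$ and $S_i=P_{K_i}$.

Let $U'$ be the set defined by all existing block constraints, by $\langle x,e\rangle\ge\theta$, and by $\operatorname{dist}(x,K_i)\le\eta_i$ for the opening and question indices of the round. This is a closed convex $E$-cylinder. By (3.7), $U'\subset U$ and $[a_j,b_j]\subset\operatorname{int}U'$. The next round starts with $U'$ and $(a_j,b_j)$.

**Verification of (R1)–(R4).** The construction produces infinitely many indices, and (R4) holds by choice.

Each $K_i$ is a cylinder over finitely many blocks, so $\operatorname{dist}(\cdot,K_i)$ is bounded on $D$. In (3.10), $S_ix$ lies on $[x,P_{K_i}x]$. The function $\beta$ is constant on this segment, because $P_{K_i}x-x\perp e$ when the round closes. This gives (R1), which is also clear for closing indices.

By induction, the set $X_i$ preceding a round is $U\cap D$. During the round it is

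$$X_i=\{x\in U\cap D:\ \operatorname{dist}(x,K_j)\le\eta_j\beta(x)\text{ for the indices }j\le i\text{ of the round}\}, \tag{3.12}$$

and after the closing it is $U'\cap D$. We check (R2) for each kind of index.

* At an opening, $S_ix\in U$ by (3.7), and the components in later blocks do not change. So $S_i$ maps the convex set $U\cap D$ into itself.
* At a question, only the coordinate $\langle x,g\rangle$ can change, and then it increases to at most $\eta_i/2\le R$. Among the conditions defining $X_{i-1}$, only $|\langle x,g\rangle|\le R$ involves this coordinate.
* At a closing, only $\langle x,e\rangle$ can change, and then it increases to at most $\theta\le R$. Thus $\beta$ does not decrease, and the conditions (3.12) persist.

For (R3), consider a round that closes. By (3.4) and (3.9), its numbers $\eta_i$ have sum at most $\kappa\theta/m$. Let $\Lambda$ be the composition of an initial part of its mappings (3.10). These mappings preserve $s=\langle x,e\rangle$, and hence $\beta$. Lemma 2.2 gives

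$$\|\Lambda x-\Lambda x'\|^2\le\|x-x'\|^2+\frac{\kappa^2}{m^2}\,\theta^2|\beta(x)-\beta(x')|^2. \tag{3.13}$$

In particular $\operatorname{Lip}\Lambda\le1+\kappa/m$.

The closing replaces $s$ by $\max\{s,\theta\}$. Both $\theta\beta$ and $\max\{s,\theta\}$ are nondecreasing functions of $s$, and their sum is $\theta+\max\{s,0\}$. Therefore, with $s'=\langle x',e\rangle$,

$$\theta^2|\beta(x)-\beta(x')|^2+|\max\{s,\theta\}-\max\{s',\theta\}|^2\le|s-s'|^2.$$

The closing thus removes the excess in (3.13), and the composition over a complete round is nonexpansive. In a round that never closes, every $S_i$ is a metric projection. This proves (R3).

Let $T$ be the mapping given by Lemma 2.3. By the last assertion of that lemma, all our answers are the true values of $T$. So $\{x_n\}$ is the output of the method on $T$.

**Conclusion.** Suppose some round never closes. Its sets $X_i$ are closed and convex, and each contains the corresponding witness. The sets $X_i\cap\Omega\cap RB$ are thus nonempty, weakly compact and decreasing, so $Sol(T)\ne\emptyset$. By (3.7), every solution $p$ has $\langle d,p-y\rangle\ge-c$. But $\langle d,x_n-y\rangle\le-2c$ for all large $n$. Hence $\{x_n\}$ does not converge weakly to a solution.

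Suppose all rounds close. The sets $U\cap D\cap\Omega\cap R_0B$ at the starts of the rounds are weakly compact and decreasing, and each contains the corresponding $a_*$. Again $Sol(T)\ne\emptyset$. From (3.11), together with (2.3) in Case I and (3.5) in the other cases, we get

$$\langle d,v_m-v_{m-1}\rangle>c_m\qquad(m\ge2),$$

where $d$ is the direction of round $m$.

In Case I, $d=\pm d_0$, so $\langle d_0,x_n\rangle$ does not converge. In Case II, $\{x_n\}$ is not a Cauchy sequence. In Case III, it is unbounded. The theorem is proved. □

Recall that $\Omega$ is *boundedly compact* if its intersections with closed balls are norm compact. For many familiar constraints, Theorem 3.1 takes the following form.

**Corollary 3.1** *Let $\Omega$ be as in Theorem 3.1. Suppose that it has empty interior, is a cone, or contains a line. The following are equivalent:*

(i) *some method converges strongly to a point of $Sol(T)$ for all $T\in\mathcal T(\Omega)$;*

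(ii) *some method converges weakly to a point of $Sol(T)$ for all $T\in\mathcal T(\Omega)$;*

(iii) *$\Omega=H$, or $\Omega$ is boundedly compact.*

*In particular, if $\dim H=\infty$, no such method exists for a half-space or a hyperplane.*

*Proof.* Theorem 3.1 gives (iii)⇒(i), and (i)⇒(ii) is clear. Assume (ii) and $\Omega\ne H$. Then the nonextreme boundary points form a small set. We show that $\Omega$ is small.

If $\Omega$ has empty interior and $p\in\Omega$, all points of $\frac12(p+\Omega)$ other than $p$ are nonextreme boundary points. So $\Omega$ is small. In the other two cases $\Omega$ has at most one extreme point, so $\partial\Omega$ is small. For $p\notin\Omega$ we have $\Omega\subset p+[0,\infty)(\partial\Omega-p)$, and again $\Omega$ is small.

By Baire's theorem, $\Omega\cap(z+rB)$ is compact for some $z\in\Omega$ and $r>0$. A homothety with centre $z$ carries any bounded part of $\Omega$ into this set. Hence $\Omega$ is boundedly compact. □

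For the split feasibility problem with two balls, all three possible outcomes occur.

**Corollary 3.2** *Let $H$ be separable and infinite-dimensional, let $0<r<\|A\|$, and let*

$$\Omega=\{x\in H:\ \|x\|\le1,\ \|Ax\|\le r\}.$$

*Consider methods required to converge to a point of $Sol(T)$ for all $T\in\mathcal T(\Omega)$.*

(i) *If $A$ is bounded below, a strongly convergent method exists.*

(ii) *If $A$ is injective but not bounded below, a weakly convergent method exists, but no strongly convergent one.*

(iii) *If $A$ is not injective, no weakly convergent method exists.*

*Proof.* If $A$ is injective, each boundary point lies on the bounding sphere for one of two strictly convex norms, so it is extreme. Since $\Omega$ is bounded, $\Sigma_w=\emptyset$. If $A$ is bounded below, the two norms are equivalent Hilbert norms, so $\Sigma_s=\emptyset$.

Let $N=\{z:\|z\|<1,\ \|Az\|=r\}\subset\partial\Omega$. Its positive multiples fill the nonempty open set $\{x:\|Ax\|>r\|x\|\}$. By Baire's theorem, $N$ is not small.

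In case (iii), no point of $N$ is extreme. In case (ii), choose unit vectors $v_n$ with $Av_n\to0$. Injectivity gives $v_n\rightharpoonup0$. For $z\in N$ and large $n$,

$$\big(1-\|Av_n\|/r\big)z+(1-\|z\|)v_n\in\Omega.$$

So $\omega(z)\ge1-\|z\|>0$, and $N\subset\Sigma_s$. Now apply Theorem 3.1. □

We finally return to finite families, as in (1.1). A method now receives the values of all mappings at each point it chooses.

**Corollary 3.3** *Let $\Omega$ be as in Theorem 3.1 and let $l\ge2$. Consider all asymptotically nonexpansive $T_1,\dots,T_l:H\to H$ that have a common fixed point in $\Omega$. A method converging strongly to such a point for all these families exists if and only if $\Omega$ is boundedly compact. The same holds for weak convergence.*

*Proof.* Let $\Omega$ be boundedly compact. Repeat the proof of Theorem 3.1(1) with $Z_m=\Omega\cap mB$ and the residual $\max_i\|T_iy-y\|$. Use only tests of kind (b), for $l$-tuples of $L$-Lipschitz mappings with a common fixed point in $Z_m\cap(u+\varepsilon B)$. Every solution is certified, so the method converges strongly.

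Now suppose $\Omega$ is not boundedly compact. Let $\Omega'=\Omega$ if $\Omega$ has empty interior. Otherwise let $\Omega'$ be the intersection of $\Omega$ with a closed hyperplane through an interior point. Then $\Omega'$ has empty interior and is not boundedly compact. Taking $T_2=\dots=T_l=P_{\Omega'}$ turns a weakly convergent method for families into one for $\mathcal T(\Omega')$. This contradicts Corollary 3.1. □

**Remark 3.2.** When $C=H$ and $\Sigma_s$ is not small, Theorem 3.1 shows that (1.2) cannot be dropped from the theorem of [4], even for $l=1$ and under $(\Gamma)$. Neither adaptive parameters nor a different deterministic iteration can make up for it.

The positive results also apply to self-mappings of any closed convex $C\supset\Omega$, on replacing $T$ by $TP_C$. The negative results are proved for $C=H$ and deterministic methods. The method in Theorem 3.1(1) searches a dense set, and we claim no bound on its cost.
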